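\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Pro}[Th]{Proposition}
\newtheorem{Le}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{D}[Th]{Definition}
\newtheorem{Ob}[Th]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Regularity thresholds for Lorentzian rolling]{Regularity thresholds for the completeness of the Lorentzian rolling system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Lorentzian manifold is development complete if it can be rolled, without slipping or twisting, along every absolutely continuous path prescribed in $\R^{n,1}$. We study what happens when only paths of class $C^r$ are prescribed, for $r\in[1,\infty]\cup\{\omega\}$. The condition for $r=1$ is development completeness, and no two conditions in this scale are equivalent. In fact, for each $n\geq1$, every nonempty final segment of the scale is the set of admissible exponents of a smooth globally hyperbolic metric on $\R^{n+1}$. For each $n\geq2$ we also construct a closed real-analytic Lorentzian $(n+1)$-manifold that can be rolled along every analytic path, so that it is geodesically complete, but not along every smooth path. No such closed surface exists. All these examples have holonomy $SO_0(n,1)$ and a completely controllable rolling system.
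\end{abstract}

\maketitle

\section{Introduction}

Rolling a manifold on a flat space is the mechanical form of Cartan's development of curves, and it turns questions about holonomy into questions of control theory, see \cite{CK,Grong,KN}. The point of contact can be driven from either side. If its path is prescribed on the curved manifold, then the equations of motion are linear and can always be solved. If it is prescribed on the flat space, then they are nonlinear and the motion may break down in finite time. For a Riemannian manifold it is enough to test straight lines: if the manifold can be rolled along them, it can be rolled along every absolutely continuous (a.c.) path.

Bobadilla Osses and Godoy Molina \cite{BG} relate the controllability of a Lorentzian manifold rolling on $\R^{n,1}$ to its holonomy. They assume that the manifold is \emph{development complete}, which means that it can be rolled along every a.c.\ path in $\R^{n,1}$. They prove that this implies geodesic completeness, and they point out that the comparison between the two notions is delicate \cite[Remark 2.3 and Proposition 2.7]{BG}. In relativity, development completeness is known as b-completeness \cite{Sch}, and the noncompact examples of Geroch \cite{Ger} and Beem \cite{Beem} show that it is strictly stronger than geodesic completeness. For affine connections, Clifton \cite{Cl} and recently Erickson and McKay \cite{EM} showed that it does not even follow from the completeness of all constant vector fields on the frame bundle. The examples given for this purpose in the introduction of \cite{EM} have homotheties in their holonomy, so they preserve no metric. Erickson and McKay also observe, after \cite[Theorem 2.17]{EM}, that the known argument relating development to the metric completeness of the frame bundle needs a.c.\ paths, because the path that it produces may have no smoothness at its endpoint.

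The aim of this article is to determine how much the class of paths matters. Let $S(M)$ be the set of those $r\in[1,\infty]\cup\{\omega\}$ for which $M$ can be rolled along every path $[0,1]\to\R^{n,1}$ of class $C^r$. This is a final segment of the scale, and it is the whole scale exactly when $M$ is development complete. We prove the following.
\begin{itemize}
\item For every $n\geq1$, every nonempty final segment is $S(M)$ for a smooth globally hyperbolic metric on $M=\R^{n+1}$ (Theorem \ref{th:all}). In particular, a spacetime can be rolled along all smooth paths without being development complete.
\item For every $n\geq2$, there is a closed real-analytic Lorentzian $(n+1)$-manifold with $S(M)=\{\omega\}$ (Theorem \ref{th:closed}). Its geodesics, its observers of bounded acceleration and the constant vector fields of its frame bundle are all complete, and yet it is b-incomplete. This cannot happen on a closed surface.
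\end{itemize}
All these manifolds have holonomy $SO_0(n,1)$ and are completely controllable, which is the situation of \cite[Theorem 4.1]{BG}. Thus, even in that situation, no converse of \cite[Proposition 2.7]{BG} can be obtained by testing a class $C^r$ with $r>1$, and compactness and analyticity of the metric do not restore the converse for geodesics when $n\geq2$. We know of no earlier example that distinguishes two of the conditions $r\in S(M)$, nor of a published closed Lorentzian manifold that is geodesically complete and b-incomplete.

The article is organized as follows. Section \ref{sec:system} introduces the scale of completeness conditions and a criterion for controllability. Section \ref{sec:surf} contains the estimates for surfaces, where the threshold comes from counting the oscillations of a $C^r$ function. In Section \ref{sec:all} we use them to realize every final segment in every dimension. Section \ref{sec:closed} is devoted to the closed examples.

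\section{The rolling system along a prescribed track}\label{sec:system}

\subsection{Notation}

Throughout, $(M,g)$ is a connected, oriented and time-oriented Lorentzian manifold of dimension $n+1\geq2$. We write $\ip{\cdot}{\cdot}$ both for $g$ and for the scalar product of $\R^{n,1}$. The Euclidean norm of $\R^{n,1}$ is $|\cdot|$, so that $|\ip vv|\leq|v|^2$, and lengths of paths in $\R^{n,1}$ are always Euclidean. We denote by $F(M)$ the $SO_0(n,1)$-bundle of oriented and time-oriented orthonormal frames $E\colon\R^{n,1}\to T_xM$. The letter $C$ stands for a positive constant that may change from line to line, and $A\asymp B$ means that $A/B$ lies between two positive constants.

The \emph{scale} is the ordered set $[1,\omega]:=[1,\infty]\cup\{\omega\}$, with $\infty<\omega$. If $r=k+\theta$ with $k$ an integer and $0<\theta<1$, then $C^r$ is the H\"older class $C^{k,\theta}$. As usual, $C^\omega$ means real-analytic. Regularity on a closed interval always includes its endpoints.

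\subsection{State space and tracks}

The state space $Q$ consists of the triples $(x,\hat x;A)$ with $x\in M$, $\hat x\in\R^{n,1}$ and $A^{-1}$ a frame in $F(M)$ at $x$. It is a principal bundle over $M$ with group $SE_0(n,1)$, and the rolling distribution is a principal connection on it \cite[Section 3]{BG}. The system is \emph{completely controllable} if any two states are joined by a curve tangent to this distribution.

A \emph{track} is an a.c.\ path $c\colon[0,1]\to\R^{n,1}$; we use other compact intervals when convenient. To roll $M$ along $c$ from a given initial frame is to solve
\begin{equation}\label{eq:roll}
\dot\gamma=E\dot c,\qquad \nabla_tE=0,
\end{equation}
for a curve $E(t)$ in $F(M)$ over a curve $\gamma(t)$ in $M$. Either the maximal solution is defined on $[0,1]$, or it is defined on some $[0,t_*)$ and leaves every compact subset of $F(M)$ as $t\to t_*$. In the second case we say that the track \emph{escapes}. The manifold is development complete if no track escapes from any initial frame.

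\begin{D}
We say that $M$ is \emph{$C^r$-complete} if no track of class $C^r$ escapes from any initial frame. The set of all such $r\in[1,\omega]$ is denoted by $S(M)$.
\end{D}

Straight tracks give geodesics, so $M$ is geodesically complete whenever $S(M)\neq\varnothing$.

\begin{Le}\label{lem:poly}
An infinite polygon in $\R^{n,1}$ with side lengths $l_1,l_2,\dots$, together with its limit point, has a $C^1$ parametrization on $[0,1]$ if $\sum l_i<\infty$, and a $C^\infty$ parametrization if $l_i=O(\mu^i)$ for some $\mu<1$.
\end{Le}

\begin{proof}
Traverse the $i$-th side in time $\delta_i$, where $\sum\delta_i=1$, using a fixed smooth step function that is flat at both ends. On that side the $j$-th derivative is $O(l_i\delta_i^{-j})$. In the first case take $\delta_i$ proportional to $l_i(\sum_{m\geq i}l_m)^{-1/2}$, and in the second take it proportional to $i^{-2}$. The required derivatives then tend to zero at the endpoint.
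\end{proof}

\begin{Pro}\label{prop:C1}
The manifold $M$ is development complete if and only if it is $C^1$-complete.
\end{Pro}

\begin{proof}
Suppose that an a.c.\ track $c$ escapes at $t_*$, and choose $0=t_0<t_1<\cdots$ tending to $t_*$. Broken geodesics inscribed in $\gamma|_{[t_i,t_{i+1}]}$ converge to it in $W^{1,1}$ as the mesh tends to zero. Parallel transport and development are continuous in this topology. Hence there is a broken geodesic from $\gamma(t_i)$ to $\gamma(t_{i+1})$ which transports $E(t_i)$ to $E(t_{i+1})L_i$, with $\|L_i^{\pm1}-I\|\leq2^{-i}$, and whose development from $E(t_i)$ has length at most $2^{-i}+\int_{t_i}^{t_{i+1}}|\dot c|$.

Concatenate these curves. The transported frame at $\gamma(t_i)$ is $E(t_i)L_{i-1}\cdots L_0$, and the products $L_{i-1}\cdots L_0$ stay in a compact subset of $SO_0(n,1)$. So these frames leave every compact set, and the development is a polygon of finite length. By Lemma \ref{lem:poly} it is a $C^1$ track that escapes. The converse is trivial.
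\end{proof}

We need a test for controllability that does not assume completeness. Riemannian criteria of the same kind can be found in \cite{CK,Grong}.

\begin{Le}\label{lem:control}
If the curvature operator $R\colon\Lambda^2T_pM\to\mathfrak{so}(T_pM)$ is invertible at one point $p$, then the holonomy group of $M$ is $SO_0(n,1)$ and the rolling system is completely controllable.
\end{Le}

\begin{proof}
The Levi-Civita connection has no torsion. Therefore the curvature of the rolling connection at $(x,\hat x;A)$ takes as values, up to sign, the infinitesimal isometries
\[
v\longmapsto AR(X,Y)A^{-1}(v-\hat x),\qquad X,Y\in T_xM .
\]
Roll along short geodesics starting at $p$. Then $R$ stays invertible and $\hat x$ fills an open set $O\subset\R^{n,1}$. By the Ambrose--Singer theorem \cite[Chapter II, Theorem 8.1]{KN}, the holonomy algebra of the rolling connection contains $v\mapsto B(v-\hat x)$ for all $B\in\mathfrak{so}(n,1)$ and $\hat x\in O$. Taking differences, it contains the translations by $B(\hat x-\hat x')$ with $\hat x,\hat x'\in O$, and these span $\R^{n,1}$. So the holonomy group of the rolling connection is $SE_0(n,1)$. Both claims follow, since $M$ is connected.
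\end{proof}

\section{Rolling of conformally flat surfaces}\label{sec:surf}

Consider the metric $g_f=-2e^{f(x,y)}dx\,dy$ on $\R^2$. Its only nonzero Christoffel symbols are $\Gamma^x_{xx}=f_x$ and $\Gamma^y_{yy}=f_y$. A frame is given by a pair $(\alpha\partial_x,\beta\partial_y)$ with $\alpha,\beta>0$ and $\alpha\beta e^f=1$. If the track is written as $c=(a,b)$ in null coordinates, then \eqref{eq:roll} becomes
\begin{equation}\label{eq:surf}
\dot x=\alpha\dot a,\qquad\dot y=\beta\dot b,\qquad\dot\alpha=-\alpha f_x\dot x,\qquad\dot\beta=-\beta f_y\dot y .
\end{equation}

The first lemma is a known fact from the theory of smooth reparametrization, see \cite{LP}. We include its short proof.

\begin{Le}\label{lem:osc}
Let $1\leq s<\infty$ and $b\in C^s[0,1]$. For each component $I$ of $\{\dot b\neq0\}$, let $v_I=\int_I|\dot b|$. Then $\sum_Iv_I^{1/s}<\infty$.
\end{Le}

\begin{proof}
The case $s=1$ is clear. Otherwise write $s=k+\theta$ with $k\geq1$ an integer and $0<\theta\leq1$, and let $H$ be the $\theta$-H\"older constant of $b^{(k)}$. Take finitely many components $I_1<\dots<I_N$. For $j\leq N-k$, let $J_j$ be the closed convex hull of $I_j,\dots,I_{j+k-1}$. It contains $k$ distinct zeros of $\dot b$, so by Rolle's theorem each of $\dot b,\dots,b^{(k)}$ vanishes somewhere in $J_j$. Repeated integration gives $v_{I_j}\leq H|J_j|^s$. Almost every point lies in at most $k$ of the $J_j$, and hence $\sum_jv_{I_j}^{1/s}\leq kH^{1/s}+k\|\dot b\|_\infty^{1/s}$.
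\end{proof}

\begin{Le}\label{lem:complete}
Suppose that $f$ and $f_x$ are bounded, and put $\psi(y)=\sup_x|f_y(x,y)|$.
\begin{enumerate}
\item[(i)] If $\psi$ is locally integrable, then $g_f$ is $C^\omega$-complete.
\item[(ii)] Suppose that for each bounded interval $J_0$ there are $s\in[1,\infty)$ and $C$ such that
\[
\int_J\psi\leq C|J|^{1/s}\quad\text{for all intervals }J\subset J_0 .
\]
Then $g_f$ is $C^\infty$-complete. If the same $s$ works for all $J_0$, then $g_f$ is $C^s$-complete.
\end{enumerate}
\end{Le}

\begin{proof}
By \eqref{eq:surf}, $\frac{d}{dt}(1/\alpha)=f_x\dot a$. So along any track $1/\alpha$ is bounded, $\beta=e^{-f}/\alpha$ is bounded above, and $y$ stays in a bounded interval $J_0$. On a component $I$ of $\{\dot b\neq0\}$ the function $y$ is monotone, and it covers an interval $y(I)$ of length at most $Cv_I$. Outside these components $\dot y=0$. Therefore
\[
|\log\beta(t)-\log\beta(0)|\leq\sum_I\int_{y(I)}\psi .
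\]
For an analytic track the sum has finitely many terms. In case (ii) it is at most $C\sum v_I^{1/s}$, which is finite for a $C^s$ track by Lemma \ref{lem:osc}. In both cases $\log\beta$ is bounded. Then so are $\log\alpha$ and $x$, and the track does not escape.
\end{proof}

We now construct functions $f$ for which this estimate is sharp. Fix a smooth function $\varrho$ with $\varrho(x)=0$ for $x\leq1$ and $\varrho(x)=1$ for $x\geq2$. Fix a smooth function $\chi$ supported in $[-2,2]$ with $\chi(\tau)=\tau$ for $|\tau|\leq1$. Let $\Phi$ be one of the functions
\[
rx,\qquad rx+\sqrt x,\qquad x^2\qquad\qquad(1\leq r<\infty),
\]
on $[1,\infty)$, and define
\begin{equation}\label{eq:f}
f_\Phi(x,y)=\varrho(x)\,e^{-x}\sin(e^x)\,\chi\big(e^{\Phi(x)}y\big).
\end{equation}
This function is smooth and supported in $\{x\geq1,\ |y|<1\}$. Both $f_\Phi$ and $\partial_xf_\Phi$ are bounded, because $\tau\chi'(\tau)$ and $e^{-x}\Phi'(x)$ are bounded.

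\begin{Le}\label{lem:escape}
For $f=f_\Phi$, let $s\geq1$ be such that $x^Ne^{sx-\Phi(x)}\to0$ as $x\to\infty$, for every $N$. Then there is an escaping track of class $C^s$, of the form $a\mapsto(a,b(a))$. The track does not depend on $s$.
\end{Le}

\begin{proof}
Consider the curve
\[
y=\eta(x):=-\frac6x\,e^{-\Phi(x)}\cos(e^x),\qquad x\geq6,
\]
and transport along it the frame with $\alpha(6)=1$. On this curve $|e^\Phi y|\leq1$, so
\[
\frac{d}{dx}\log\alpha=-f_x=\frac6x\cos(e^x)\Big(\cos(e^x)+e^{-x}(\Phi'-1)\sin(e^x)\Big)
=\frac3x+\frac{3\cos(2e^x)}x+O(e^{-x}).
\]
The last two terms have convergent integrals on $[6,\infty)$, and hence $\alpha\asymp x^3$. By \eqref{eq:surf}, the development $(a,b)$ of the curve satisfies
\[
\frac{da}{dx}=\frac1\alpha,\qquad\frac{db}{da}=\alpha^2e^f\eta' .
\]
Thus $a$ increases to a finite limit $a_*$ while $x\to\infty$. It remains to show that $b$ is a $C^s$ function of $a$ up to $a_*$.

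Call a function $\varphi$ on $[6,\infty)$ \emph{tame} if for each $j\geq0$ there is $N$ with $\varphi^{(j)}=O(x^Ne^{jx})$. Tame functions form an algebra which is stable under $e^{-x}\frac d{dx}$. It contains $1/x$, $e^{-x}$, $\Phi'$, $\sin(e^x)$ and $\cos(e^x)$, and therefore the restrictions of $f$ and $f_x$ to the curve. It contains $e^f$ because $f$ is bounded, and it contains $\alpha$ because $\alpha=O(x^3)$ and $\alpha'=-f_x\alpha$. Since $\frac d{da}=\alpha\frac d{dx}$, induction shows that $d^jb/da^j$ is $e^{jx-\Phi(x)}$ times a tame function. Consequently
\begin{equation}\label{eq:der}
\frac{d^jb}{da^j}=o\big(e^{(j-s)x}\big),\qquad j\geq1 .
\end{equation}

Let $k=\lfloor s\rfloor$. The derivatives of orders $1,\dots,k$ tend to zero at $a_*$, so $b$ is $C^k$ up to $a_*$. If $s>k$, put $G=d^kb/da^k$ and consider an interval of values of $a$ of length $\delta<1$. On the part of it where $x\leq\log(1/\delta)$, estimate \eqref{eq:der} with $j=k+1$ bounds the oscillation of $G$ by $C\delta\cdot\delta^{s-k-1}$. On the remaining part, \eqref{eq:der} with $j=k$ gives $|G|\leq C\delta^{s-k}$. So $G$ is H\"older of exponent $s-k$.
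\end{proof}

\begin{Pro}\label{prop:surf}
For every nonempty final segment $S$ of $[1,\omega]$ there is a bounded smooth function $f$, supported in $\{x\geq1,\ y\leq1\}$, such that $S(\R^2,g_f)=S$. For each $r\notin S$ there is an escaping $C^r$ track whose rolling curve stays in that quadrant.
\end{Pro}

\begin{proof}
We have $|\partial_yf_\Phi|\leq Ce^{\Phi(x)-x}$, and this derivative vanishes unless $e^{\Phi(x)}\leq2/|y|$. If $s\geq1$ and $\Phi(x)\leq sx+C$, then $e^{\Phi-x}\leq Ce^{(1-1/s)\Phi}$, and so
\begin{equation}\label{eq:psi}
\psi(y)\leq C|y|^{1/s-1}.
\end{equation}
In that case Lemma \ref{lem:complete}(ii) gives $C^s$-completeness. There are five kinds of nonempty final segments.
\begin{description}
\item[{$S=[1,\omega]$}] Take $f=0$.
\item[{$S=[r,\omega]$, $1<r<\infty$}] Take $\Phi=rx$. Then \eqref{eq:psi} holds for $s=r$, and Lemma \ref{lem:escape} applies to every $s\in[1,r)$.
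\item[{$S=(r,\omega]$, $1\leq r<\infty$}] Take $\Phi=rx+\sqrt x$. Then \eqref{eq:psi} holds for every $s>r$, and Lemma \ref{lem:escape} applies to $s=r$.
\item[$S=\{\omega\}$] Take $\Phi=x^2$. Lemma \ref{lem:escape} applies to every $s$, so a smooth track escapes. On the other hand, $\psi$ vanishes for $|y|\geq1$, and for $|y|<1$ we have
\[
\psi(y)\leq C|y|^{-1}\exp\big(-\sqrt{\log(2/|y|)}\big).
\]
This is integrable, so Lemma \ref{lem:complete}(i) applies.
\item[$S=\{\infty,\omega\}$] Let $\Phi_j=jx$ and take $f(x,y)=\sum_{j\geq2}\varrho(x-j)f_{\Phi_j}(x,y+2j)$. The terms are supported in the disjoint strips $|y+2j|<1$. Both $f$ and $f_x$ are bounded, since $je^{-x}\leq1$ on the support of the $j$-th term. A bounded interval of values of $y$ meets finitely many strips, so \eqref{eq:psi} and Lemma \ref{lem:complete}(ii) give $C^\infty$-completeness. The part $x\geq j+6$ of the curve in Lemma \ref{lem:escape}, translated to the $j$-th strip, gives an escaping track of class $C^s$ for all $s<j$.\qedhere
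\end{description}
\end{proof}

\section{Completeness of the Lorentzian rolling problem}\label{sec:all}

The product of one of these surfaces with a Euclidean space has the right threshold, but its holonomy is too small when $n\geq2$. We enlarge the holonomy by a conformal change in a region that is spacelike separated from the support of $f$. This uses the following fact, in which $g_0$ is the Minkowski metric.

\begin{Le}\label{lem:conf}
If $\sigma$ is smooth with compact support, then $(\R^{n+1},e^{2\sigma}g_0)$ is development complete.
\end{Le}

\begin{proof}
Let $E$ solve \eqref{eq:roll}, fix $v\in\R^{n,1}$, and put $V=Ev$. In Cartesian coordinates,
\[
\dot V=-d\sigma(\dot\gamma)V-d\sigma(V)\dot\gamma+g_0(\dot\gamma,V)\operatorname{grad}_0\sigma ,
\]
and therefore
\[
\frac d{dt}\big(e^{2\sigma}V\big)=e^{2\sigma}\big(d\sigma(\dot\gamma)V-d\sigma(V)\dot\gamma\big)+\ip{\dot c}{v}\operatorname{grad}_0\sigma .
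\]
The first term on the right is the contraction of $e^{2\sigma}\dot\gamma\wedge V=\Lambda^2(e^\sigma E)(\dot c\wedge v)$ with $d\sigma$. The Lorentz matrix $e^\sigma E$ has singular values $\mu,1,\dots,1,\mu^{-1}$ with $\mu\geq1$, so its second exterior power has norm at most $\mu$. Hence
\[
\Big\|\frac d{dt}(e^{2\sigma}E)\Big\|\leq C|\dot c|\,\|e^{2\sigma}E\| .
\]
By Gronwall's inequality $E$ is bounded, and then so is $\gamma$.
\end{proof}

\begin{Th}\label{th:all}
Let $n\geq1$ and let $S$ be a nonempty final segment of $[1,\omega]$. There is a smooth Lorentzian metric on $M=\R^{n+1}$ such that:
\begin{enumerate}
\item[(i)] $S(M)=S$;
\item[(ii)] $M$ is globally hyperbolic and geodesically complete;
\item[(iii)] the holonomy group of $M$ is $SO_0(n,1)$, and the rolling system of $M$ on $\R^{n,1}$ is completely controllable.
\end{enumerate}
\end{Th}

\begin{proof}
Use coordinates $(x,y,z)\in\R^2\times\R^{n-1}$, with $g_0=-2\,dx\,dy+|dz|^2$. Let $f$ be given by Proposition \ref{prop:surf}, and consider the closed sets
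\[
\mathcal U=\{x\leq-1,\ y\geq2\},\qquad\mathcal W=\{x\geq1,\ y\leq1\}.
\]
Choose $\sigma$ with compact support in the interior of $\mathcal U$, so that $e^{-\sigma(p)}=1+\frac14g_0(p-p_0,p-p_0)$ near some point $p_0$. Define
\[
g=e^{2\sigma}\big(g_f+|dz|^2\big).
\]
Near $p_0$ this metric has nonzero constant curvature, so (iii) follows from Lemma \ref{lem:control}. If $f\leq m$, then every causal vector of $g$ is causal for the flat metric $-2e^mdx\,dy+|dz|^2$. Hence $\{x+y=0\}$ is a Cauchy hypersurface. Geodesic completeness will follow from (i).

On $\mathcal W$ the metric is the product $g_f+|dz|^2$, so the escaping tracks of Proposition \ref{prop:surf} still escape. Thus $S(M)\subset S$.

Conversely, let $r\in S$ and suppose that a $C^r$ track $c$ escapes at $t_*$. Consider an arc of $\gamma$ that joins $\mathcal U$ to $\mathcal W$ and whose interior avoids both sets. Along this arc $g=g_0$, and $E$ is constant in Cartesian coordinates. The displacements between its endpoints therefore satisfy
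\[
|\Delta c|^2\geq\ip{\Delta c}{\Delta c}=g_0(\Delta\gamma,\Delta\gamma)\geq-2\,\Delta x\,\Delta y\geq4 .
\]
The track has finite length, so there are only finitely many such arcs. Hence, on some interval $[t_1,t_*)$, the curve $\gamma$ avoids $\mathcal W$ or avoids $\mathcal U$.

In the first case $\gamma$ is a rolling curve of $e^{2\sigma}g_0$ on that interval, and escape contradicts Lemma \ref{lem:conf}. In the second case it is a rolling curve of $g_f+|dz|^2$. After applying a constant Lorentz transformation to the track, we may assume that the frame is adapted to the product. Then \eqref{eq:roll} splits into the rolling of $(\R^2,g_f)$ along a linear projection of $c$, which is again of class $C^r$, and a Euclidean motion. Neither of them escapes, which is a contradiction.
\end{proof}

\begin{Ob}
The escaping tracks in this proof are immersed up to and including their endpoints, since they are graphs. So the thresholds are unchanged if one tests only regular paths. In the Riemannian analogue of Theorem \ref{th:all}, the only possible nonempty segment is $[1,\omega]$.
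\end{Ob}

\section{Closed examples}\label{sec:closed}

On a closed manifold a track can escape only if the frame is boosted without bound. St{\aa}hl \cite{St} showed that the rolling curve then accumulates on a null geodesic. For analytic tracks we need a quantitative statement: near the time of escape, the curve satisfies the equation of an unparametrized geodesic up to a controlled error. This allows us to use a Killing field, as in the classical proofs of geodesic completeness, see \cite[Section 4]{San}.

Given a future unit timelike vector field $T$, we write $|V|_T^2=\ip VV+2\ip VT^2$ for the associated Riemannian norm.

\begin{Pro}\label{prop:analytic}
Let $M$ be closed. Suppose that there are a future unit timelike vector field $T$ and a Killing vector field $K$ such that
\begin{equation}\label{eq:hyp}
|\ip{\nabla_VT}{V}|\leq C\,|\ip KV|\,|V|_T\qquad\text{for all }V\in TM .
\end{equation}
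Then no analytic track escapes, and no track with timelike Lipschitz velocity escapes.
\end{Pro}

\begin{proof}
Suppose that such a track $c$ escapes. After reversing and translating time, the solution of \eqref{eq:roll} is defined on $(0,t_0]$ and leaves every compact set as $t\to0$, while $c$ is defined on $[0,t_0]$. We shrink $t_0$ whenever necessary.

\emph{Step 1: the direction of escape.} Write $E^{-1}T=(\theta_0,\vec\theta\,)$, which is a point of the hyperbolic space in $\R^{n,1}$. Since $M$ is compact, $\lambda:=1+\theta_0\to\infty$ as $t\to0$. Put
\[
q=\vec\theta/\lambda,\qquad\nu=\lambda^{-1}E^{-1}T=\Big(\tfrac12(1+|q|^2),\,q\Big).
\]
Then $q$ is the corresponding point of the Poincar\'e ball. We have $1-|q|^2=2/\lambda$, and the hyperbolic metric is $\lambda^2|dq|^2$. Since $E$ is parallel,
\[
\lambda|\dot q|=|\nabla_{\dot\gamma}T|_T\leq C|\dot\gamma|_T\leq C\big(\lambda|\ip{\dot c}{\nu}|+1\big).
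\]
So $q$ is Lipschitz, and as $t\to0$ it converges to a unit vector $q_*$. Let
\[
\nu_*=(1,q_*),\qquad\rho=|q-q_*|,\qquad u(t)=\ip{c(t)-c(0)}{\nu_*}.
\]
The vector $\nu_*$ is null, $|\nu-\nu_*|\leq2\rho$ and $1/\lambda\leq\rho$. Hence $|\dot q|\leq C(|\dot u|+\rho)$, and Gronwall's inequality gives
\[
0<\frac1{\lambda}\leq\rho\leq C\int_0^t|\dot u| .
\]
In particular $u\not\equiv0$. If $c$ is analytic, let $k\geq1$ be the order of vanishing of $u$ at $0$. If $c$ is timelike, then $\dot u(0)\neq0$; we put $k=1$ and understand second derivatives almost everywhere. In both cases
\begin{equation}\label{eq:orders}
|\dot u|\asymp t^{k-1},\qquad\ddot u-\frac{k-1}t\,\dot u=O(t^{k-1}),\qquad\frac1\lambda\leq\rho\leq Ct^k .
\end{equation}

\emph{Step 2: the acceleration.} Let $B=\ddot c-\frac{k-1}t\dot c$, so that $|B|\leq C/t$. Replacing $\nu$ by $\nu_*$ and using \eqref{eq:orders}, we find
\[
|\ip{\dot c}{\nu}|\asymp t^{k-1},\qquad\ip B\nu=O(t^{k-1}).
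\]
So $m=\ip B\nu/\ip{\dot c}\nu$ is bounded. The vector $Z=E(B-m\dot c)$ is orthogonal to $T$, and therefore
\[
|Z|_T^2=\ip{B-m\dot c}{B-m\dot c}\leq C/t^2 .
\]
By \eqref{eq:roll}, $\nabla_t\dot\gamma=E\ddot c=(\frac{k-1}t+m)\dot\gamma+Z$. Put $\varphi=t^{k-1}\exp\int_0^tm$ and $W=\dot\gamma/\varphi$. Then $\nabla_tW=Z/\varphi$, so that
\begin{equation}\label{eq:W}
\ip{\nabla_tW}{T}=0,\qquad|\nabla_tW|_T\leq Ct^{-k},\qquad|\ip WT|=\lambda|\ip{\dot c}\nu|/\varphi\asymp\lambda .
\end{equation}
Moreover $|\ip WW|\leq Ct^{2-2k}\leq C\lambda^2$, and hence $|W|_T\leq C|\ip WT|$.

\emph{Step 3: the Killing field.} Since $K$ is Killing and $W$ is a multiple of $\dot\gamma$, we have $\frac d{dt}\ip KW=\ip K{\nabla_tW}=O(t^{-k})$. Integrating from $t_0$ gives
\[
\varphi\,|\ip KW|\leq C(1+|\log t|).
\]
By \eqref{eq:hyp} and \eqref{eq:W},
\[
\Big|\frac d{dt}\ip TW\Big|=\varphi\,|\ip{\nabla_WT}{W}|\leq C(1+|\log t|)\,|\ip TW| .
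\]
The logarithm is integrable at $0$, so $\ip TW$ is bounded. By \eqref{eq:W}, $\lambda$ is bounded too, a contradiction.
\end{proof}

Let $N$ be the Heisenberg nilmanifold, that is, the quotient of $\R^3$ by the group generated by
\[
(x,y,z)\longmapsto(x+1,y,z-y),\quad(x,y+1,z),\quad(x,y,z+1).
\]
The forms $dx$, $dy$ and $\zeta=dz+x\,dy$ descend to $N$. Let $w$ denote the standard coordinates of the torus $\mathbb T^{n-2}$.

\begin{Th}\label{th:closed}
Let $n\geq2$ and let $\varepsilon>0$ be sufficiently small. On the closed manifold $M=N\times\mathbb T^{n-2}$, consider the real-analytic Lorentzian metric
\[
g=dx^2-dy^2+h(x)^2\big(\zeta^2+|dw|^2\big),\qquad h(x)=1+\varepsilon\cos2\pi x .
\]
\begin{enumerate}
\item[(i)] No analytic track escapes, and no track with timelike Lipschitz velocity escapes. In particular, $M$ is geodesically complete.
\item[(ii)] Some $C^\infty$ track escapes. Thus $S(M)=\{\omega\}$, and $M$ is not development complete.
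\item[(iii)] The holonomy group of $M$ is $SO_0(n,1)$, and the rolling system of $M$ on $\R^{n,1}$ is completely controllable.
\end{enumerate}
\end{Th}

\begin{proof}
The vector fields $X=\partial_x$, $Y=\partial_y-x\partial_z$ and $U=h^{-1}\partial_z$ form an orthonormal frame of $N$, and $Y$ is timelike. The field $K=\partial_z$ is Killing on $M$, with dual form $h^2\zeta$.

(i) Since $\mathcal L_Y\zeta=-dx$, we have
\begin{equation}\label{eq:Y}
\ip{\nabla_VY}{V}=\tfrac12(\mathcal L_Yg)(V,V)=-\ip KV\,dx(V).
\end{equation}
So Proposition \ref{prop:analytic} applies with $T=Y$.

(ii) The slices $N\times\{w\}$ are totally geodesic, so we may work in $N$. From $\ip{\nabla_AK}{V}=\frac12d(h^2\zeta)(A,V)$ we obtain
\begin{equation}\label{eq:K}
\ip{\nabla_UK}{V}=-h'(x)\,dx(V).
\end{equation}
We construct an infinite broken geodesic, and along it a parallel unit timelike vector
\[
V=\xi X+\lambda Y+(p/h)U,\qquad p=\ip KV,\qquad\lambda^2=1+\xi^2+p^2/h^2 .
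\]
We take $V$ as the timelike vector of the parallel frame. A geodesic segment whose velocity is $V$, or a unit vector orthogonal to $V$, then develops to a straight segment whose length is the length of the parameter interval.

Let $\kappa=-h'(1/4)=2\pi\varepsilon$, and assume that $\kappa\leq1$. We say that $V$ is \emph{at stage $i$} if
\[
x\equiv\tfrac14\pmod 1,\qquad\xi>0,\qquad\lambda\geq16^i,\qquad0\leq p\leq2^{-i}\lambda .
\]
Such vectors exist for every $i\geq1$. We claim that for all large $i$ one can pass from stage $i$ to stage $i+1$ by two geodesic segments, whose developments have lengths $O(2^{-i})$. Put $l=2^{-i}$, and let $\xi_0,\lambda_0,p_0$ be the values at stage $i$. Then $\xi_0=\lambda_0(1+O(l))$. The constants below do not depend on $i$ or on $V$.

\emph{A spacelike segment creates momentum along $K$.} Let $A$ be the unit vector in the direction of $\xi_0U-(p_0/h)X$. It is orthogonal to $V$, and $A=U+O(l)$. Follow the geodesic with initial velocity $A$ for time $l$. The connection coefficients of the frame $X,Y,U$ are bounded. So the velocity remains $U+O(l)$, the coordinate $x$ changes by $O(l)$, and the components of $V$ change by $O(l\lambda_0)$. By \eqref{eq:K},
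\[
\dot p=\ip{\nabla_{\dot\gamma}K}{V}=\lambda_0\big(\kappa+O(l)\big).
\]
For large $i$, the values at the end of this segment therefore satisfy
\[
\tfrac12\kappa l\lambda_0\leq p_1\leq3l\lambda_0,\qquad\xi_1=\lambda_0(1+O(l)),\qquad\lambda_1=\lambda_0(1+O(l))\geq\tfrac12\lambda_0 .
\]

\emph{A timelike segment turns this momentum into a boost.} Now follow the geodesic with velocity $V$, which is complete by (i). Along it $p=p_1$ is constant, $\dot x=\xi$, and \eqref{eq:Y} gives $\dot\lambda=p_1\xi$. For large $i$ we have $1+p_1^2/h^2\leq\lambda_1^2/2$ for every value of $h$. So $\xi^2\geq\lambda^2/2$ as long as $\lambda\geq\lambda_1$. By continuity, $\xi$ stays positive, $\lambda$ increases, and
\[
\dot x\geq\lambda/2,\qquad\dot\lambda\geq p_1\lambda/2 .
\]
Travel for time $l$, and then continue until $x\equiv\frac14\pmod1$. This takes an additional time of at most $4/\lambda_0\leq4l$. Since $l^2\lambda_0\geq4^i$, at the end of this segment we have
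\[
\lambda_2\geq\tfrac12\lambda_0\exp\big(\tfrac14\kappa l^2\lambda_0\big)\geq16\lambda_0
\]
for large $i$. Also $0\leq p_1\leq3l\lambda_0\leq\frac l2\lambda_2$. So $V$ is at stage $i+1$, and the claim is proved.

Start at a large stage and iterate. Along the resulting broken geodesic $\lambda$ is unbounded, so the parallel frame stays in no compact set. The development is a polygon whose sides decrease geometrically. By Lemma \ref{lem:poly}, it is an escaping $C^\infty$ track.

(iii) For $\varepsilon=0$ the curvature operator of $N$ is diagonal in the basis $X\wedge Y$, $X\wedge U$, $Y\wedge U$, with sectional curvatures $\frac34,-\frac14,-\frac14$. So it is invertible everywhere for small $\varepsilon$. The manifold $M$ is the warped product of $N$ and a flat torus, with warping function $h$. By \cite[Chapter 7, Proposition 42]{ON}, its curvature operator preserves the splitting
\[
\Lambda^2TN\oplus(TN\otimes T\mathbb T^{n-2})\oplus\Lambda^2T\mathbb T^{n-2}.
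\]
Up to signs, it acts on the three summands by the curvature operator of $N$, by $h^{-1}\operatorname{Hess}_Nh\otimes\operatorname{id}$, and by the scalar $(h'/h)^2$. On $N$ we have $\operatorname{Hess}_Nx=\frac12\mathcal L_Xg$, and so, as a quadratic form,
\[
\operatorname{Hess}_Nh=h''dx^2+h'\big(hh'\zeta^2+h^2\zeta\,dy\big).
\]
This is nondegenerate where $h'h''\neq0$. Hence the curvature operator of $M$ is invertible at $x=1/8$, and Lemma \ref{lem:control} applies.
\end{proof}

\begin{Ob}
Part (i) contains the intermediate notions of completeness studied in \cite{EM} and \cite{Ger}. The integral curves of the constant vector field on $F(M)$ given by $(v,B)\in\R^{n,1}\oplus\mathfrak{so}(n,1)$ are $E(t)e^{tB}$, where $E$ solves \eqref{eq:roll} for the analytic track with $\dot c=e^{tB}v$. So all constant vector fields are complete. Next, consider a unit-speed timelike curve with bounded acceleration, defined on a bounded interval. The velocity of its development moves with bounded speed in hyperbolic space, so the development extends to a track with timelike Lipschitz velocity. Hence the curve has endpoints.
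\end{Ob}

The restriction $n\geq2$ in Theorem \ref{th:closed} is necessary. This follows from an argument of a standard kind, which we include for completeness.

\begin{Pro}
A geodesically complete Lorentzian surface with bounded Gaussian curvature is development complete. In particular, for a closed surface $S(M)$ is either empty or $[1,\omega]$.
\end{Pro}

\begin{proof}
The three-manifold $F(M)$ is parallelized by two standard horizontal vector fields and the generator of boosts. All three are complete. The coefficients of their brackets are constants or constant multiples of the Gaussian curvature, so they are bounded. Declare these fields orthonormal, and let $\phi^1,\phi^2,\phi^3$ be their flows. In this frame, the differentials of the flows solve linear equations with bounded coefficients. Hence there is $\delta>0$ such that, for every $E\in F(M)$, the differential of
\[
\Psi_E(s_1,s_2,s_3)=\phi^1_{s_1}\phi^2_{s_2}\phi^3_{s_3}(E)
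\]
is within $\frac12$ of the identity on the ball $|s|\leq\delta$. Every curve of length less than $\delta/2$ starting at $E$ lifts through $\Psi_E$ to this ball, and so it stays in a compact set. A solution of \eqref{eq:roll} has finite length, and therefore it cannot escape.
\end{proof}

Theorem \ref{th:all} determines all possible nonempty sets $S(M)$ in every dimension, but its examples are noncompact. We do not know whether a closed Lorentzian manifold of dimension at least three can be $C^\infty$-complete without being development complete.

\end{document}
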